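# The JKO Step for the Fisher Information on the Torus: Extremality of Dirac Masses, Optimal Regularity and Stability

Claude

*Autonomous unpublished manuscript*

Carlier, Benamou and Matthes showed that one step of the JKO scheme for the Fisher information on the flat torus has a unique solution, which is positive and of class $W^{3,p}$. We prove that, in every dimension and for every time step, this solution is majorized by the one issued from a Dirac mass. This determines the best lower and upper bounds valid for all data. We also show that the solution has $3+1/p$ derivatives in $L^p$ in the Nikolskii sense, for $1<p<\infty$, and that this is optimal. Finally, it depends $1/2$-Hölder continuously on the datum in $W_1$. In dimension $d\ge2$, no larger exponent holds for all time steps, and for small time steps the JKO map is not Lipschitz for $W_2$.

*Keywords:* DLSS equation, JKO scheme, Fisher information, majorization, ground states.

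*2020 Mathematics Subject Classification:* 49Q22, 35J10, 35B65.

## 1. Introduction

The fourth order equation

$$\partial_t\rho+\operatorname{div}\Big(\rho\nabla\frac{\Delta\sqrt\rho}{\sqrt\rho}\Big)=0\tag{1}$$

originates in the work of Derrida, Lebowitz, Speer and Spohn on spin interfaces [11], and was first studied rigorously in [2]. Gianazza, Savaré and Toscani [13] identified it as the Wasserstein gradient flow of the Fisher information and constructed solutions with the JKO scheme [15]. One step of that scheme, of length $\tau>0$, sends a probability measure $\mu$ to

$$S_\tau\mu=\operatorname*{argmin}_{\rho}\Big\{\frac1{2\tau}W_2^2(\rho,\mu)+F(\rho)\Big\},\qquad F(\rho)=\int|\nabla\sqrt\rho|^2.\tag{2}$$

On the torus $\mathbb T^d=\mathbb R^d/\mathbb Z^d$, Carlier, Benamou and Matthes [4, Theorem 3.1] proved that the minimizer is unique, strictly positive, and in $W^{3,p}$ for all finite $p$. We know of no stronger result for (2). Here we sharpen each of these three assertions, on $\mathbb T^d$ and for arbitrary data $\mu$.

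Our main result concerns positivity. For every $d$, every $\tau$ and every convex function $\Theta$, we show that $\int\Theta(S_\tau\mu)$ is largest when $\mu$ is a Dirac mass. If $\Theta$ is strictly convex, there is no other maximizer. In particular $S_\tau\mu$ lies between the minimum and the maximum of $S_\tau\delta_0$. With $\lambda=\sqrt{2/\tau}$, this gives

$$\min_\mu\ \min_{\mathbb T^d}S_\tau\mu\ \sim\ 4^d\Big(\frac\lambda{2\pi}\Big)^{d/2}e^{-\lambda d/8}\qquad\text{as }\tau\to0.\tag{3}$$

Next, we improve the regularity from $W^{3,p}$ to $B^{3+1/p}_{p,\infty}$ for $1<p<\infty$. The exponent is optimal, and so is the dependence of our estimate on small $\tau$. The endpoint $W^{3,\infty}$ holds for all data if and only if $d=1$.

Lastly, we turn uniqueness into stability. The map $S_\tau$ is $1/2$-Hölder from $W_1$ to $H^1$, and Lipschitz if $d=1$. If $d\ge2$, every exponent above $1/2$ fails once $\tau$ is small enough, and so does Lipschitz continuity for $W_2$. All these results concern a single step, and make no claim on the positivity of solutions to (1).

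We now describe the closest earlier work and the ideas we borrow. Lower bounds on the Hessian of the log-density along JKO schemes for second order equations are due to Lee [17] and Coudreuse [8]. Ours is obtained by the classical maximum principle argument of Li–Yau and Hamilton [18, 14]. On $\mathbb R^d$, bounds of this kind imply majorization by a Gaussian, see De Philippis and Shenfeld [10]. On the torus they do not yield the exact result: the truncated Gaussian satisfies our Hessian bound, and its minimum misses (3) by the factor $4^d$.

We therefore use a two-point estimate on the circle. It adapts the method of Andrews and Clutterbuck [1]; see Chaintron, Conforti and Eichinger [5] for related estimates with time-dependent potentials. From it we derive a differential inequality for distribution functions, in the manner of Talenti [21] and Nicola–Tilli [20]. The passage to higher dimension is made by conditioning in the Feynman–Kac formula.

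As for stability, Wasserstein proximal maps of functionals convex along generalized geodesics were shown to be locally $1/2$-Hölder in [12], and recently to be non-expansive in [6]. These results do not apply to $F$. Our Hölder estimate uses the duality argument familiar from the stability theory of optimal transport [9]. The implicit Euler scheme for $\sqrt\rho$ studied by Matthes, Savaré and Schlichting [19] is a different discretization of (1).

Section 2 recalls the result of [4] and describes the range of $S_\tau$. Sections 3, 4 and 5 deal with positivity, regularity and stability, respectively.

## 2. Setting and preliminaries

**Spaces.** Functions on $\mathbb T^d$ are identified with periodic functions on $\mathbb R^d$, and absolutely continuous measures with their densities. We write $\mathbb T=\mathbb T^1$, $\operatorname{dist}$ for the geodesic distance, and $\mathscr P(\mathbb T^d)$ for the probability measures. Throughout, $\lambda=\sqrt{2/\tau}$.

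**Kantorovich potentials.** Let $\psi^c(y)=\inf_x\{\frac12\operatorname{dist}(x,y)^2-\psi(x)\}$. A Kantorovich potential between $\rho$ and $\mu$ is a $c$-concave function $\phi$ with

$$\tfrac12W_2^2(\rho,\mu)=\int\phi\,d\rho+\int\phi^c\,d\mu .$$

If $\rho$ is absolutely continuous, then $\mu=(\mathrm{id}-\nabla\phi)_\#\rho$, see [7]. All $c$-concave functions belong to

$$\mathscr K=\{\psi\in C(\mathbb T^d):\ D^2\psi\le I\text{ in the sense of distributions}\}.$$

By periodicity, the elements of $\mathscr K$ are $\sqrt d/2$-Lipschitz. Our starting point is the following.

**Theorem 2.1** ([4, Theorem 3.1]). *For $\tau>0$ and $\mu\in\mathscr P(\mathbb T^d)$, problem (2) has a unique solution $\rho=S_\tau\mu$. It is strictly positive, lies in $W^{3,p}$ for all $p<\infty$, and*

$$\phi_\mu:=\tau\,\Delta\sqrt\rho/\sqrt\rho\tag{4}$$

*is a Kantorovich potential between $\rho$ and $\mu$.*

**Ground states.** For Lipschitz $\psi$, let $E(\psi)$ be the lowest eigenvalue of $-\tau\Delta+\psi$. Let $u_\psi>0$ be its eigenfunction with $\int u_\psi^2=1$. By simplicity of the eigenvalue and elliptic estimates, $E(\psi)$ and $u_\psi$ depend continuously on $\psi$ in the uniform norm. Integration by parts gives the classical identity

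$$\tau F(\nu)+\int\psi\,\nu=E(\psi)+\tau\int u_\psi^2\,\big|\nabla(\sqrt\nu/u_\psi)\big|^2\tag{5}$$

for every probability density $\nu$ with $\sqrt\nu\in H^1$. By (4), $E(\phi_\mu)=0$ and $S_\tau\mu=u_{\phi_\mu}^2$. The converse will supply all our examples.

**Proposition 2.2.** *For $\psi\in\mathscr K$, set $\mu_\psi=(\mathrm{id}-\nabla\psi)_\#u_\psi^2$. Then $S_\tau\mu_\psi=u_\psi^2$. Moreover, $S_\tau$ is injective, and $\mu\mapsto\phi_\mu$ is continuous from weak convergence to uniform convergence.*

**Proof.** Let $\psi$ be differentiable at $x$ and put $y=x-\nabla\psi(x)$. The convex function $\frac12|\cdot-y|^2-\psi$ is minimal at $x$. By periodicity, $\psi(x)+\psi^c(y)=\frac12\operatorname{dist}(x,y)^2$. Hence $\psi$ is optimal in the dual problem between $\rho=u_\psi^2$ and $\mu_\psi$, and for all $\nu$,

$$\tfrac12W_2^2(\nu,\mu_\psi)\ge\tfrac12W_2^2(\rho,\mu_\psi)+\int\psi\,(\nu-\rho).$$

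Together with (5), this shows that $\rho$ solves (2).

By (4), $S_\tau\mu$ determines $\phi_\mu$, and therefore $\mu$. The set $\mathscr K_0=\{\psi\in\mathscr K:E(\psi)=0\}$ is compact. The map $\psi\mapsto\mu_\psi$ is a bijection from $\mathscr K_0$ onto $\mathscr P(\mathbb T^d)$, with inverse $\mu\mapsto\phi_\mu$. It is continuous, because uniform convergence in $\mathscr K$ implies a.e. convergence of gradients. So its inverse is continuous. □

Adding potentials in separate variables, we also get $S_\tau(\mu_1\otimes\mu_2)=S_\tau\mu_1\otimes S_\tau\mu_2$.

## 3. Sharp positivity and extremality of Dirac masses

Let $\gamma$ be the square of the ground state on $\mathbb T$ for the potential $\frac12\operatorname{dist}(\cdot,0)^2$. By Proposition 2.2,

$$S_\tau\delta_0=\Gamma,\qquad\Gamma(x):=\gamma(x_1)\cdots\gamma(x_d).$$

This section is devoted to the main result.

**Theorem 3.1.** *Let $d\ge1$, $\tau>0$, $\mu\in\mathscr P(\mathbb T^d)$ and $\rho=S_\tau\mu$.*

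*(i) For every convex $\Theta:(0,\infty)\to\mathbb R$,*

$$\int_{\mathbb T^d}\Theta(\rho)\le\int_{\mathbb T^d}\Theta(\Gamma).\tag{6}$$

*If $\Theta$ is strictly convex, equality holds if and only if $\mu$ is a Dirac mass.*

*(ii) We have $\gamma(\frac12)^d\le\rho\le\gamma(0)^d$, and both bounds are attained when $\mu$ is a Dirac mass. Moreover $\gamma(\frac12)\ge\sqrt{\lambda/2\pi}\,e^{-\lambda/8}$, and as $\tau\to0$,*

$$\gamma(0)\sim\sqrt{\lambda/2\pi},\qquad\gamma(\tfrac12)\sim4\sqrt{\lambda/2\pi}\;e^{-\lambda/8}.\tag{7}$$

*(iii) We have $D^2\log\rho\ge-\lambda I$. The constant is asymptotically optimal, since $D^2\log\Gamma(0)\le-\lambda(1-2e^{-3\lambda/64})I$.*

### 3.1. The Hessian bound and the profile $\gamma$

**Lemma 3.2.** *If $\psi\in\mathscr K$, then $D^2\log u_\psi^2\ge-\lambda I$.*

**Proof.** Mollification preserves $\mathscr K$, so we may assume that $\psi$ is smooth. The function $w=\log u_\psi^2$ solves

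$$\Delta w+\tfrac12|\nabla w|^2=\lambda^2(\psi-E(\psi)).\tag{8}$$

For a unit vector $e$, differentiating twice gives

$$\Delta w_{ee}+\nabla w\cdot\nabla w_{ee}+|\nabla w_e|^2\le\lambda^2.$$

At a minimum point of $w_{ee}$, this yields $w_{ee}^2\le\lambda^2$. □

The function $w_0=\log\gamma$ is even, of class $C^2$ on $\mathbb T$, and smooth on $[0,\frac12]$. On this interval set $g=-w_0'$. By (8),

$$g''=gg'-\lambda^2x,\qquad g(0)=g(\tfrac12)=0.\tag{9}$$

Thus every critical point of $g$ in $(0,\frac12)$ is a strict local maximum. It follows that $g>0$ on $(0,\frac12)$, and that $g$ increases up to some point $r_*$ and decreases afterwards. In particular $\gamma$ is strictly decreasing on $[0,\frac12]$.

**Lemma 3.3.** *The assertions on $\gamma$ and $\Gamma$ in Theorem 3.1 (ii) and (iii) hold. Moreover, $\lambda^{-1/2}\gamma(\lambda^{-1/2}x)$ converges locally uniformly to the standard Gaussian density as $\tau\to0$.*

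**Proof.** Let $q=\lambda x-g$. Then $q(0)=0$, $q(\frac12)=\lambda/2$ and $q\le\lambda x$, while $q'\ge0$ by Lemma 3.2. We have

$$\gamma(x)=\gamma(0)\exp\Big(-\frac{\lambda x^2}2+\int_0^xq\Big).$$

So $\gamma(x)\le\gamma(\frac12)e^{\lambda/8}e^{-\lambda x^2/2}$, and integration gives the lower bound on $\gamma(\frac12)$.

With $\varepsilon=q'(0)\ge0$, equation (8) reads

$$q'=\varepsilon+q\,(\lambda x-q/2)\ \ge\ \varepsilon+\lambda xq/2.$$

Hence

$$q(x)\le\tfrac\lambda2e^{-\lambda(1/4-x^2)/4}\le\tfrac\lambda2e^{-\lambda(1/2-x)/8},\qquad\varepsilon\le4q(\tfrac14)\le2\lambda e^{-3\lambda/64}.$$

Since $w_0''(0)=\varepsilon-\lambda$, this proves the claim in (iii). It also gives $\int_0^{1/2}q\le4$ and $\int_0^{1/4}q\to0$. The asymptotics of $\gamma(0)$ and the Gaussian limit follow by dominated convergence.

Finally, $\hat q(s)=\lambda^{-1}q(\frac12-s/\lambda)$ satisfies

$$-\hat q'=\varepsilon\lambda^{-2}+\hat q\,\big(\tfrac12-s/\lambda-\hat q/2\big),\qquad\hat q(0)=\tfrac12,\qquad0\le\hat q\le\tfrac12e^{-s/8}.$$

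It therefore converges to $(1+e^{s/2})^{-1}$, and $\int_0^{1/2}q\to\int_0^\infty(1+e^{s/2})^{-1}ds=\log4$. This completes (7). □

### 3.2. Two lemmas on the circle

Let $\mathscr A$ be the set of probability densities $f=e^w$ on $\mathbb T$ such that $w\in C^1$ and

$$w'(x-r)-w'(x+r)\le2g(r)\qquad\text{for all }x\in\mathbb T,\ 0\le r\le\tfrac12.\tag{10}$$

Used for $r$ near $0$ and near $\frac12$, condition (10) bounds the Lipschitz constant of $w'$. So $\mathscr A$ is compact in $C(\mathbb T)$. Its closed convex hull $\mathscr C$ thus consists of the barycenters of probability measures on $\mathscr A$.

**Lemma 3.4.** *Let $V\in C([0,T];C^\infty(\mathbb T))$ satisfy $V_{xx}\le1/\tau$. Let $v$ solve $v_t=v_{xx}-Vv$ with $v(0,\cdot)=1$. Then $w=\log v(T,\cdot)^2$ satisfies (10).*

**Proof.** The solution is positive and belongs to $C^1([0,T];C^\infty(\mathbb T))$. The function $\xi=2v_x/v$ solves $\xi_t=\xi_{xx}+\xi\xi_x-2V_x$. Set

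$$Z(t,x,r)=\xi(t,x-r)-\xi(t,x+r)-2g(r).$$

Then $Z=0$ for $r\in\{0,\frac12\}$, and $Z\le0$ for $t=0$.

Fix $K>\max|g'|$ and suppose that $e^{-Kt}Z$ has a positive maximum. At a maximum point we have $Z_t\ge KZ$, $Z_{rr}\le0$ and $Z_x=Z_r=0$. The last two equalities give $\xi_x(t,x\pm r)=-g'(r)$. Using $2V_{xx}\le\lambda^2$ and (9), we obtain

$$\begin{aligned}Z_t&=Z_{rr}+2g''-g'(Z+2g)+2V_x(t,x+r)-2V_x(t,x-r)\\&\le-g'Z+2(g''-gg'+\lambda^2r)=-g'Z.\end{aligned}$$

This contradicts the choice of $K$. □

**Lemma 3.5.** *If $f\in\mathscr C$ and $\Theta:(0,\infty)\to\mathbb R$ is convex, then $\int\Theta(f)\le\int\Theta(\gamma)$. If $\Theta$ is strictly convex, equality forces $f$ to be a translate of $\gamma$.*

**Proof.** By Jensen's inequality and its equality case, it suffices to treat $f=e^w\in\mathscr A$.

For $\min w<t<\max w$, let $m(t)=\frac12|\{w>t\}|$. By Sard's lemma, almost every $t$ is a regular value of $w$. For such a $t$ we choose an arc $(a,b)$ as follows:

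- if $m(t)\le r_*$, take a component of $\{w>t\}$;
- if $m(t)>r_*$, take the complement of a component of $\{w\le t\}$.

Its half-length $r$ satisfies $r\le m(t)$ in the first case and $r\ge m(t)$ in the second. In both cases $g(r)\le g(m(t))$, and $w'(a)>0>w'(b)$. By (10),

$$-2m'(t)=\sum_{w(x)=t}\frac1{|w'(x)|}\ge\frac1{w'(a)}+\frac1{|w'(b)|}\ge\frac4{w'(a)-w'(b)}\ge\frac2{g(m(t))}.\tag{11}$$

So the nondecreasing function $w_0\circ m$ has derivative at least $1$ almost everywhere.

Let $f^*=e^{w^*}$ be the symmetric decreasing rearrangement of $f$. Suppose that $0\le r_1<r_2\le\frac12$ and $w^*(r_2)<t_2<t_1<w^*(r_1)$. Then $r_1\le m(t_1)\le m(t_2)\le r_2$, whence

$$t_1-t_2\le w_0(m(t_1))-w_0(m(t_2))\le w_0(r_1)-w_0(r_2).$$

This shows that $f^*/\gamma$ is nondecreasing on $[0,\frac12]$. Both functions have the same integral, so they take a common value $c$ at some point. To the left of that point $c\le f^*\le\gamma$, and to the right $\gamma\le f^*\le c$.

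Subtracting a linear function from $\Theta$, we may assume that $\Theta$ is minimal at $c$. Then $\Theta(f^*)\le\Theta(\gamma)$ pointwise, which proves the inequality.

If $\Theta$ is strictly convex, equality forces $f^*=\gamma$. Then $m=w_0^{-1}$, and equality holds throughout (11). For regular $t$, the set $\{w>t\}$ is thus a single arc $(a(t),b(t))$, with $w'(a)=-w'(b)$. By monotonicity of the superlevel sets, it is an arc for every $t$. These arcs are nested and $b-a=2m$ is smooth, so $a$ and $b$ are locally Lipschitz. Since $a'+b'=1/w'(a)+1/w'(b)=0$ a.e., the arcs are concentric. Hence $f$ is a translate of $\gamma$. □

### 3.3. Proof of Theorem 3.1

Call a positive continuous probability density on $\mathbb T^d$ *admissible* if its restriction to every circle parallel to a coordinate axis is a multiple of an element of $\mathscr C$. As $\mathscr C$ is closed and convex, marginals of admissible densities are admissible. So are positive uniform limits of admissible densities.

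**Step 1. $\rho$ is admissible.** We prove this for $u_\psi^2$ with $\psi\in\mathscr K$. By mollification we may assume that $\psi$ is smooth. Put $V=\psi/\tau$ and $U_T=e^{T(\Delta-V)}1$. By the spectral gap and parabolic smoothing, $U_T/\|U_T\|_{L^2}\to u_\psi$ uniformly as $T\to\infty$. It is therefore enough to consider $U_T^2$, normalized.

Write $x=(x_1,x')$ and fix $x'$. Let $(B^1,B')$ be a Brownian motion with generator $\Delta$. The Feynman–Kac formula gives

$$U_T(x_1,x')=\mathbb E\exp\Big(-\int_0^TV(x_1+B^1_s,\,x'+B'_s)\,ds\Big).$$

Conditioning on $B'$, we get $U_T(\cdot,x')=\mathbb E[v(T,\cdot)]$, where $v$ solves the one-dimensional problem

$$v_t=v_{x_1x_1}-V(x_1,x'+B'_{T-t})\,v,\qquad v(0,\cdot)=1.$$

Lemma 3.4 applies for each path of $B'$. If $\tilde v$ is an independent copy of $v$, then

$$U_T(\cdot,x')^2=\mathbb E[v(T,\cdot)\,\tilde v(T,\cdot)].$$

At time $T$, the function $\log(v\tilde v)$ is the average of $\log v^2$ and $\log\tilde v^2$. It therefore satisfies (10). Thus $U_T(\cdot,x')^2$ is a mixture of multiples of elements of $\mathscr A$, hence a multiple of an element of $\mathscr C$. The same argument applies in the other coordinate directions.

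**Step 2. Majorization.** We prove (6) for all admissible densities, by induction on $d$. The case $d=1$ is Lemma 3.5.

For $d\ge2$, let $\rho'(x')=\int\rho\,dx_1$ and $\Theta_1(s)=\int_{\mathbb T}\Theta(s\gamma)$. The function $\Theta_1$ is convex, and strictly convex if $\Theta$ is. Apply Lemma 3.5 on each circle to $s\mapsto\Theta(\rho'(x')s)$, and then the induction hypothesis to $\rho'$:

$$\int_{\mathbb T^d}\Theta(\rho)\le\int_{\mathbb T^{d-1}}\Theta_1(\rho')\le\int_{\mathbb T^{d-1}}\Theta_1(\gamma^{\otimes(d-1)})=\int_{\mathbb T^d}\Theta(\Gamma).$$

**Step 3. Equality.** Let $\Theta$ be strictly convex. We show, again by induction, that equality forces an admissible $\rho$ to be a translate of $\Gamma$. The case $d=1$ is in Lemma 3.5.

For $d\ge2$, equality in Step 2 implies that $\rho'$ is a translate of $\gamma^{\otimes(d-1)}$, and that

$$\rho(x)=\rho'(x')\,\gamma(x_1-a(x'))$$

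for some function $a$. Integrating out $x_2$ first instead, we see that the marginal of $\rho$ in the variable $x_1$ equals $\gamma(\cdot-a_0)$ for some $a_0$. Evaluating this marginal at $a_0$ gives

$$\gamma(0)=\int\gamma(a_0-a(x'))\,\rho'(x')\,dx'.$$

As $\gamma$ has a unique maximum point, $a=a_0$ almost everywhere. So $\rho$ is a translate of $\Gamma$, and $\mu$ is a Dirac mass because $S_\tau$ is injective. The converse follows from translation invariance. This proves (i).

The two bounds in (ii) follow from (6) with $\Theta(s)=(\min\Gamma-s)_+$ and $\Theta(s)=(s-\max\Gamma)_+$. The remaining assertions are Lemmas 3.2 and 3.3. □

## 4. Optimal regularity

Set $\ell=\min\{1,\tau^{1/4}\}$. We now prove:

**Theorem 4.1.** *Let $\tau>0$, $\mu\in\mathscr P(\mathbb T^d)$, $\rho=S_\tau\mu$ and $u=\sqrt\rho$. For $1<p<\infty$,*

$$\|D^3u\|_{L^p}+\sup_{h\ne0}\Big(\frac\ell{|h|}\Big)^{1/p}\|D^3u(\cdot+h)-D^3u\|_{L^p}\le C(d,p)\,\ell^{-3-d(\frac12-\frac1p)_+}.\tag{12}$$

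*In particular $\rho\in B^{3+1/p}_{p,\infty}$, so that $\rho\in W^{s,p}$ for all $s<3+1/p$. This is optimal in the following ways.*

*(i) For every $\tau$, $S_\tau\delta_0\notin W^{3+1/p,p}$.*

*(ii) The power of $\ell$ on the right of (12) cannot be improved as $\tau\to0$.*

*(iii) If $d=1$, then $\rho\in W^{3,\infty}$. If $d\ge2$, then for every $\tau$ there is a datum with three atoms for which $\rho\notin W^{3,\infty}$.*

The comment following Theorem 3.1 in [4] allows $\alpha=1$ in $\rho\in C^{2,\alpha}$, although the proof there concerns $\alpha<1$. By (iii), this endpoint must be excluded when $d\ge2$.

**Proof. Step 1. Pointwise bounds.** Constants depend only on $d$ and $p$. Consider

$$v(x)=\ell^{d/2}u(\ell x),\qquad V(x)=\ell^2\tau^{-1}\phi_\mu(\ell x)$$

on the torus $\mathbb T_L$ of side $L=1/\ell\ge1$. Then $\|v\|_{L^2(\mathbb T_L)}=1$, $\Delta v=Vv$ and $D^2V\le I$. Lemma 3.2 gives $D^2\log v\ge-I$. Therefore

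$$V=\Delta\log v+|\nabla\log v|^2\ge-d+|\nabla\log v|^2.$$

Semiconcavity gives $-d\le V(x-\nabla V(x))\le V(x)-\frac12|\nabla V(x)|^2$ a.e. With $N=\sqrt{V+d+1}\ge1$, we deduce

$$|\nabla V|\le\sqrt2N,\qquad|\nabla N|\le1,\qquad|\nabla v|\le Nv,\qquad|D^2v|\le CN^2v.\tag{13}$$

For the last bound, note that the nonnegative matrix $D^2\log v+I$ has trace at most $N^2$.

We claim that

$$N(x)^4v(x)\le C\|v\|_{L^2(B_1(x))},\tag{14}$$

where balls are taken in $\mathbb R^d$. Semiconvexity of $\log v$ and Jensen's inequality give $v(x)\le C\|v\|_{L^2(B_1(x))}$. This settles the case where $N(x)$ is below a dimensional constant.

Otherwise, (13) gives $V\ge N(x)^2/4$ on $B_1(x)$. The mean $m(r)$ of $v$ over $\partial B_r(x)$ then satisfies

$$(r^{d-1}m')'\ge\tfrac14N(x)^2r^{d-1}m,\qquad0<r<1.$$

Starting from $m\ge v(x)$ and using this inequality twice, we get $m(r)\ge cN(x)^4r^4v(x)$. This proves (14).

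**Step 2. Proof of (12).** Let $G=\nabla\Delta v=v\nabla V+V\nabla v$ and $M(x)=\|v\|_{L^2(B_4(x))}$. By (13) and (14), $|G|\le CM(x)$ on $B_3(x)$. As measures,

$$DG=vD^2V+\nabla V\otimes\nabla v+\nabla v\otimes\nabla V+VD^2v.$$

The last three terms are bounded by $CN^4v$. Since $I-D^2V\ge0$, we have $|D^2V|\le C+C(d-\Delta V)$. If $\chi$ is a cutoff between $B_2(x)$ and $B_3(x)$, then

$$\int\chi v\,(d-\Delta V)=\int\big(d\,\chi v+\nabla(\chi v)\cdot\nabla V\big)\le CM(x).$$

Hence $|DG|(B_2(x))\le CM(x)$. Combining this with the uniform bound on $G$, we find for $|h|\le1$

$$\int_{B_1(x)}|G(\cdot+h)-G|^p\le CM(x)^p|h|.$$

Integrate over $x\in\mathbb T_L$, and use the triangle inequality for $|h|>1$. For all $h\neq0$ we obtain

$$\|G\|_{L^p}+|h|^{-1/p}\|G(\cdot+h)-G\|_{L^p}\le C\|M\|_{L^p}\le CL^{d(\frac1p-\frac12)_+}.$$

The last inequality holds because $M$ is bounded in $L^2(\mathbb T_L)$ and in $L^\infty$.

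The Calderón–Zygmund inequality $\|D^2f\|_{L^p}\le C\|\Delta f\|_{L^p}$ on $\mathbb T_L$ has a constant independent of $L$. It lets us replace $G$ by $D^3v$. Undoing the scaling gives (12). The statement on $\rho$ follows, because $D^3\rho-2uD^3u\in W^{1,p}$.

**Step 3. Proof of (i) and (ii).** The function $U=\sqrt\gamma$ solves $\tau U''=(\frac12\operatorname{dist}(\cdot,0)^2-E)U$. So $U'''$ jumps at $\frac12$, and $\partial_1^3\Gamma$ jumps across a hyperplane. Such a function does not belong to $W^{1/p,p}$, which proves (i).

For $\mu=\delta_0$, Lemma 3.3 shows that $v$ converges locally uniformly to a Gaussian as $\tau\to0$. Thus $\|D^3v\|_{L^p}$ stays away from zero, which proves (ii) for $p\ge2$.

For $p<2$, let $k\in\mathbb N$, $\tau=k^{-4}$ and $u_1=\sqrt{S_1\delta_0}$. Then $u_1(kx)$ is the ground state for the potential $\frac12k^{-2}\operatorname{dist}(kx,0)^2\in\mathscr K$. By Proposition 2.2 its square is in the range of $S_\tau$. Its third derivative has $L^p$ norm $ck^3=c\ell^{-3}$, with $c>0$.

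**Step 4. Proof of (iii).** If $d=1$, then $\tau u'''=(\phi_\mu u)'$ is bounded. For $d\ge2$, taking products with a Dirac mass reduces the question to $d=2$. Let

$$y_j=\tfrac14\big(\cos\tfrac{2\pi j}3,\ \sin\tfrac{2\pi j}3\big),\qquad\psi=\tfrac12\min_{j=0,1,2}\operatorname{dist}(\cdot,y_j)^2,\qquad u=u_\psi.$$

The datum $\mu_\psi$ has three atoms. Near the origin, $\psi=\frac1{32}+\frac12|x|^2-H$ with $H(x)=\max_jy_j\cdot x$. Hence, for some affine function $A$,

$$\Delta u=A-\tau^{-1}u(0)H+O(|x|^2).$$

In polar coordinates,

$$\int_0^{2\pi}H\cos3\vartheta\,d\vartheta=\frac{3r}4\int_{-\pi/3}^{\pi/3}\cos\vartheta\cos3\vartheta\,d\vartheta=\frac{3\sqrt3}{16}\,r.$$

So $a(r)=\int_0^{2\pi}u\cos3\vartheta\,d\vartheta$ satisfies $a''+a'/r-9a/r^2=-cr+O(r^2)$, with $c>0$. For $b=a/r^3$ this reads

$$(r^7b')'=-cr^5+O(r^6).$$

Since $r^7b'\to0$ as $r\to0$, we get $b=-\frac c6\log r+O(1)$. If $u$ were in $W^{3,\infty}$, Taylor's formula would give $a=O(r^3)$, because polynomials of degree two have no third angular mode. Thus $u\notin W^{3,\infty}$. As $u>0$, also $\rho\notin W^{3,\infty}$. □

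## 5. Stability with respect to the datum

Our last result is the following.

**Theorem 5.1.** *Let $\tau>0$, $\mu,\tilde\mu\in\mathscr P(\mathbb T^d)$, $\rho=S_\tau\mu$ and $\tilde\rho=S_\tau\tilde\mu$.*

*(i) We have*

$$\int\Big|\nabla\log\frac\rho{\tilde\rho}\Big|^2(\rho+\tilde\rho)\le\frac{4\sqrt d}\tau\,W_1(\mu,\tilde\mu),\tag{15}$$

*and $\|\rho-\tilde\rho\|_{H^1}\le C(d,\tau)\,W_1(\mu,\tilde\mu)^{1/2}$.*

*(ii) If $d=1$, then $\|\rho-\tilde\rho\|_{H^1}\le C(\tau)\,W_1(\mu,\tilde\mu)$.*

*(iii) Let $d\ge2$, $1\le p<\infty$ and $\theta>p/(p+1)$. There is $\tau_0=\tau_0(p,\theta)>0$ such that, for every $\tau<\tau_0$,*

$$\sup_{\mu\ne\tilde\mu}\frac{W_1(S_\tau\mu,S_\tau\tilde\mu)}{W_p(\mu,\tilde\mu)^\theta}=+\infty.$$

With $p=1$, part (iii) shows that $1/2$ is the best exponent valid for all $\tau$. With $p=2$ and $\theta=1$, it rules out Lipschitz continuity for $W_2$ when $\tau$ is small.

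### 5.1. Proof of the estimates

Write $\phi=\phi_\mu$, $\tilde\phi=\phi_{\tilde\mu}$ and $f=\log(\rho/\tilde\rho)$. Apply (5) with $\psi\in\{\phi,\tilde\phi\}$ and $\nu\in\{\rho,\tilde\rho\}$. Combining the four identities gives

$$\frac\tau4\int|\nabla f|^2(\rho+\tilde\rho)=\int(\phi-\tilde\phi)(\tilde\rho-\rho).\tag{16}$$

By optimality of the two potentials, the right-hand side is at most $\int(\phi^c-\tilde\phi^c)\,d(\mu-\tilde\mu)$. This is bounded by $\sqrt d\,W_1(\mu,\tilde\mu)$, which proves (15).

By Theorem 3.1, $\log\rho$ and $\log\tilde\rho$ are bounded in $W^{1,\infty}$ in terms of $d$ and $\tau$. The function $f$ has zero mean against the weight $(\rho-\tilde\rho)/f$, which lies between $\rho$ and $\tilde\rho$. Poincaré's inequality thus gives

$$\|\rho-\tilde\rho\|_{H^1}\le C\|f\|_{H^1}\le C\|\nabla f\|_{L^2},\tag{17}$$

and (i) follows.

Now let $d=1$, and let $\hat\phi$ be a Kantorovich potential between $\rho$ and $\tilde\mu$. Convexity of $W_2^2(\cdot,\tilde\mu)$ gives $\int(\tilde\phi-\hat\phi)(\tilde\rho-\rho)\ge0$. So the right-hand side of (16) is at most

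$$\|T-\hat T\|_{L^1}\,\|\rho-\tilde\rho\|_{L^1},\qquad T=\mathrm{id}-\phi',\quad\hat T=\mathrm{id}-\hat\phi'.$$

These monotone maps can be written $T=M^{-1}\circ R$ and $\hat T=\tilde M^{-1}\circ R$. Here $R,M,\tilde M$ are suitable primitives of the periodic extensions of $\rho,\mu,\tilde\mu$.

On the circle, $W_1(\mu,\tilde\mu)=\min_c\int_0^1|M-\tilde M-c|$, see [3]. For the optimal $c$, the map $T_c=(\tilde M+c)^{-1}\circ R$ therefore satisfies $\int_0^1|T-T_c|\rho=W_1(\mu,\tilde\mu)$. The difference $\hat T-T_c$ has constant sign, and $\int_0^1(T-\hat T)=0$. Hence $\|\hat T-T_c\|_{L^1}\le\|T-T_c\|_{L^1}$, and

$$\|T-\hat T\|_{L^1}\le2W_1(\mu,\tilde\mu)/\min\rho.$$

Together with (16), (17) and Theorem 3.1, this proves (ii). □

### 5.2. The counterexample

We prove (iii). Taking products with a Dirac mass, we may assume $d=2$, and we write $x=(s,t)$. We build two rows of thin cells which touch each other only where $\rho$ is comparatively small. A transfer of mass between the two thinnest cells is then felt at the macroscopic scale.

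Fix $\eta\in(0,\frac14)$ such that

$$(1-2\eta)^6\,2^{\theta(1+1/p)-1}>1.\tag{18}$$

**Step 1. The limiting density.** For an affine function $a(x)=y\cdot x+c$, set

$$\psi_a=\tfrac12\operatorname{dist}(\cdot,y)^2-\tfrac12|y|^2-c\ \in\mathscr K.$$

Then $\frac12|x|^2-\psi_a$ is the maximum over $j\in\mathbb Z^2$ of the affine functions $a(x)+j\cdot(x-y)-\frac12|j|^2$, whose slopes are $y+j$.

Let $a_*=s/2-1/16$ and $\bar\psi=\min\{\frac12\operatorname{dist}(\cdot,0)^2,\psi_{a_*}\}$. On $[-\frac12,\frac12]^2$,

$$\bar\psi=k(s)+\tfrac12t^2,\qquad k(s)=\min\big\{\tfrac12s^2,\ \tfrac12(\tfrac12-|s|)^2-\tfrac1{16}\big\}.$$

Hence $\bar\rho:=u_{\bar\psi}^2=\bar U(s)^2\gamma(t)$, where $\bar U=u_k$ is even. As $\tau\to0$, $E(k)\to\min k=-\frac1{16}$. Also $k\ge0$ on $[-\frac18,\frac18]$. For small $\tau$ we thus have $\bar U''\ge\bar U/(32\tau)$ on this interval, and

$$\bar U(s)\ge\bar U(0)\cosh\big(s/\sqrt{32\tau}\big).$$

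Put $r=\bar\rho(0)$. It follows that for every $\tau$ below some $\tau_0(\eta)$, there is $h\in(0,\frac1{40})$ such that

$$\bar\rho<2r\ \text{ on }[-h,h]^2,\qquad\bar\rho>80r/\eta^2\ \text{ on }\{\tfrac1{20}\le|s|\le\tfrac1{10},\ |t|\le h\}.\tag{19}$$

Fix such $\tau$ and $h$. From now on, $n$ is a large integer and the constants $c,C>0$ do not depend on $n$.

**Step 2. The cells.** Set

$$\sigma=(1-2\eta)^{2n},\qquad t_k=h2^{-k},\qquad\zeta=h\sigma t_n.$$

Consider the family $(a_i)$ made of $a_*$, of $a_{n+1}=0$, and of

$$a_k^\pm=\sigma\sum_{j=k}^n\big(t-t_j(1\mp s)\big),\qquad1\le k\le n.$$

Denote their slopes by $y_i$. For a vector $z=(z_i)$, let $\Psi_z=\min_i(\psi_{a_i}-z_i)$, and let $C_i(z)$ be the cell where the minimum is attained at $i$. Lifted to $\mathbb R^2$, it consists of the integer translates of a convex polygon $P_i$. On $P_i$, the function $\frac12|x|^2-\Psi_z$ equals $a_i+z_i$. This polygon lies in the unit square centered at $y_i$.

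Suppose $|z|_\infty\le\zeta$. As $n\to\infty$, $\Psi_z\to\bar\psi$ uniformly, because $n\sigma\to0$. Call $P_i$ *inner* if $i\ne*$. For large $n$, the inner polygons lie in $\{|s|\le\frac14\}$ and cover $[-\frac1{10},\frac1{10}]\times[-\frac14,\frac14]$.

To describe them, put $L_k=\max_\pm(a_k^\pm+z_k^\pm)$ and $L_{n+1}=z_{n+1}$. Then

$$L_k-L_{k+1}=\sigma\,(t-b_k(s)),\qquad|b_k(s)-t_k(1-|s|)|\le2ht_n.$$

For $|s|\le\frac14$, we deduce $0<b_k\le h$ and $t_k/2\le b_{k-1}-b_k\le2t_k$. So $L_k$ is the largest of these functions between the graphs of $b_k$ and $b_{k-1}$. Likewise $L_1$ is the largest above $b_1$, and $L_{n+1}$ below $b_n$. The signs $\pm$ in $L_k$ are separated by a line $s=s_k$, with $|s_k|\le\zeta/(\sigma t_k)\le h$.

Consequently, for $k\ge2$, the cells $C_k^\pm(z)$ have area between $ct_k$ and $Ct_k$. Each of the four *large* cells $C_*$, $C_{n+1}$, $C_1^\pm$ contains a disc independent of $n$ and $z$.

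**Step 3. The two data.** Let $\Psi_0$ correspond to $z=0$, and set

$$\rho=u_{\Psi_0}^2,\qquad\mu=\mu_{\Psi_0}=\sum_i\rho(C_i(0))\,\delta_{y_i}.$$

Then $\rho=S_\tau\mu$, and $\rho$ satisfies (19) for large $n$. For $0\le m<m_*:=\mu(\{y_n^-\})$, define

$$\mu_m=\mu+m\,(\delta_{y_n^+}-\delta_{y_n^-}).$$

Since $S_\tau\mu_m>0$, we have $\phi_{\mu_m}=\min_i\{\frac12\operatorname{dist}(\cdot,y_i)^2-\phi_{\mu_m}^c(y_i)\}$. We can therefore write

$$\phi_{\mu_m}=\Psi_{z(m)}-E(\Psi_0),\qquad z(0)=0,$$

and $z(m)$ is continuous by Proposition 2.2.

Whenever $|z(m)|_\infty\le\zeta$, Theorem 3.1 shows that the mass $m_*-m$ of $C_n^-(z(m))$ is at least $ct_n$. Hence $|z(m)|_\infty=\zeta$ for some $m<m_*$. Fix this $m$, and put

$$z=z(m),\qquad\tilde\mu=\mu_m,\qquad\tilde\rho=S_\tau\tilde\mu,\qquad\beta=\|\rho-\tilde\rho\|_{L^1}.$$

Since $m\le Ct_n$ and $|y_n^+-y_n^-|=2\sigma t_n$, we have

$$W_p(\mu,\tilde\mu)\le C2^{-n(1+1/p)},\qquad W_1(\mu,\tilde\mu)\le C4^{-n}.\tag{20}$$

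On the disc inside a large cell $i$, equation (4) gives

$$\tau\Delta(\sqrt\rho-\sqrt{\tilde\rho})=\phi_\mu(\sqrt\rho-\sqrt{\tilde\rho})+z_i\sqrt{\tilde\rho}.$$

Testing with a fixed bump function and using Theorem 3.1, we obtain

$$|z_i|\le C\beta\quad\text{for the four large cells}.\tag{21}$$

**Step 4. Mass balance.** Follow the cells along $\vartheta z$, $0\le\vartheta\le1$. All polygons keep a nonempty interior. An edge $e$ between cells $i$ and $j$, with lifted slopes $y$ and $y'$, moves with normal speed $(z_i-z_j)/|y-y'|$. Call $|y-y'|^{-1}\int_e\rho$ its *weight*. We get the usual formula of semi-discrete transport (compare [16]),

$$\rho(C_i(z))-\rho(C_i(0))=\sum_j\kappa_{ij}(z_i-z_j),$$

where $\kappa_{ij}$ is the total weight of the edges between $i$ and $j$, averaged over $\vartheta$.

Let $i=(k,\pm)$ with $k\le n-1$. Then $\tilde\rho(C_i(z))=\rho(C_i(0))$, so the left-hand side is at most $\beta$ in absolute value. Put $A=4r/(\eta^2\sigma)$. A piece of the graph of $b_k$ over an interval $J$ has weight $\sigma^{-1}\int_J\rho(s,b_k(s))\,ds$. The edges of $P_i$ are of three kinds.

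- *Edges not shared with an inner polygon.* Here $|y-y'|\ge\frac14$. As $P_i$ has perimeter at most $4$, their total weight is at most $C$.

- *Edges shared with an inner polygon of the same sign.* The edge between $P_k^\pm$ and $P_{k+1}^\pm$ contains the graph of $b_k$ over $\pm[\frac1{20},\frac1{10}]$. By (19), its averaged weight $\kappa_k^\pm$ is at least $A$.

- *Edges shared with an inner polygon of the opposite sign.* These neighbors have level $k-1$, $k$ or $k+1$. For $k\ge2$, all such edges lie in $[-h,h]^2$. The vertical one has length at most $2t_k$, with $|y-y'|\ge2\sigma t_k$, so its weight is at most $2r/\sigma$. The others have total weight at most $8hr/\sigma$. The sum is at most $\eta^2A$. For $k=1$ the same holds, except that the vertical edge has weight at most $CA$.

Define

$$Z_k=\max_{j\le k,\,\pm}|z_j^\pm|,\qquad I_k=A^{-1}\max_\pm\kappa_k^\pm\,|z_k^\pm-z_{k+1}^\pm|,\qquad I_0=CZ_1,$$

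where $I_0$ accounts for the vertical edge at level $1$. For $1\le k\le n-1$, the bounds above give

$$Z_{k+1}\le Z_k+I_k,\qquad I_k\le I_{k-1}+2\eta^2Z_{k+1}+\epsilon,\qquad\epsilon:=C\sigma(\beta+\zeta).$$

Thus $X_k=\eta Z_{k+1}+I_k$ satisfies $(1-2\eta)X_k\le X_{k-1}+\epsilon$, and so

$$X_{n-1}\le(1-2\eta)^{-n}\Big(X_0+\frac\epsilon{2\eta}\Big).$$

By (21), $X_0\le C\beta$, and $|z_*|,|z_{n+1}|\le C\beta$. Therefore

$$\zeta=|z|_\infty\le C\sigma^{-1/2}(\beta+\sigma\zeta).$$

For large $n$ the last term can be absorbed, and we obtain $\beta\ge c\,\sigma^{3/2}2^{-n}$.

**Step 5. Conclusion.** Mollifying at an arbitrary scale $\varepsilon>0$ gives

$$\beta\le C\varepsilon\|\nabla(\rho-\tilde\rho)\|_{L^1}+C\varepsilon^{-1}W_1(\rho,\tilde\rho).$$

By part (i) and (20), $\|\nabla(\rho-\tilde\rho)\|_{L^1}\le C2^{-n}$. Optimizing in $\varepsilon$ yields $W_1(\rho,\tilde\rho)\ge c\,2^n\beta^2\ge c\,\sigma^32^{-n}$. Using (20) once more,

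$$\frac{W_1(\rho,\tilde\rho)}{W_p(\mu,\tilde\mu)^\theta}\ge c\,\Big[(1-2\eta)^6\,2^{\theta(1+1/p)-1}\Big]^n,$$

which tends to infinity by (18). □

**Remark 5.2.** Interpolating between Theorem 5.1 (i) and Theorem 4.1 shows that $S_\tau$ is Hölder continuous from $W_1$ into $W^{3,p}$ for every $1<p<\infty$. For $d\ge2$, we have not determined the best $W_1$ exponent at a fixed $\tau$. The best $W_2$ exponent valid for all $\tau$ also remains open; by Theorem 5.1 it lies in $[\frac12,\frac23]$.
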